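# The Limit Law of the Two-armed Bandit U-statistic in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic distribution of the two-armed bandit (TAB) U-statistic that Chen, Liu and Yao introduced for testing $\|\boldsymbol\mu-\boldsymbol\mu_0\|>d_0$ against $\|\boldsymbol\mu-\boldsymbol\mu_0\|\le d_0$. Their theorem describes the limit by a two-dimensional stochastic differential equation (SDE), under restrictions on the dimension, the spectrum and the sample split. We prove that the limit is instead a bandit distribution with a random drift. Our approximation is uniform over all dimensions, means, covariance matrices, thresholds and splits. It needs only a third-moment condition on projections, and its error has the optimal order for i.i.d. data. We characterize when the limit reduces to an explicit two-parameter law. This law differs from the SDE law whenever the dependence parameter is positive, so the earlier theorem does not hold as stated. We obtain a test that needs no Monte Carlo calibration, and we extend the results to two samples.

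**Keywords:** High-dimensional equivalence test; Two-armed bandit process; Cross U-statistic; Dimension-free approximation.

## 1 Introduction

### 1.1 The equivalence testing problem

Deciding whether a population mean is close to a reference value is a basic task of multivariate inference. Let $\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathbb R^n$ be independent, with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$. After subtracting the reference value, the equivalence test with threshold $d_0>0$ is
$$H_0:\|\boldsymbol\mu\|>d_0\quad\text{versus}\quad H_1:\|\boldsymbol\mu\|\le d_0.\tag{1}$$
A rejection is positive evidence of closeness, which a test of $\boldsymbol\mu=\boldsymbol0$ such as [5] cannot supply.

Several neighbouring problems have been studied. Blanchard and Fermanian [4] give separation rates when the two hypotheses are interchanged. Li, Cai and Hu [10] treat relevant differences by self-normalization, and Liu and Gandy [11] construct kernel equivalence tests.

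### 1.2 Limitations of the existing theory

The TAB method adds up the observations with signs chosen by feedback. For independent univariate data, Chen, Feng and Zhang [6] and Chen, Yan and Zhang [8] showed that the limit is the *bandit distribution* $\mathcal B(k)$. This is the law of $Y_1$ when $dY_s=k\operatorname{sign}(Y_s)ds+dB_s$ and $Y_0=0$.

Chen, Liu and Yao [7] built a TAB U-statistic $\mathcal M_{T_2}$ for (1). Their Theorem 2.1 is the closest earlier result. It approximates $|\mathcal M_{T_2}|$ in distribution by $|Y_1|$, where
$$dY_s=\kappa\operatorname{sign}(Y_s)ds+\{1-2\beta\operatorname{sign}(Y_s)V_s\}^{1/2}dB_s,\qquad dV_s=-\operatorname{sign}(Y_s)ds,\tag{2}$$
and $Y_0=V_0=0$. They assume $n=O(T)$, bounded $\|\boldsymbol\mu\|$, $\|\boldsymbol\Sigma\|$ and $\|\boldsymbol\Sigma^{-1}\|$, independent latent coordinates with bounded fourth moments, a proportional split, and $\beta<1/2$.

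Results free of the dimension are known for the linear counterpart of this statistic. Kim and Ramdas [9] condition on one part of the sample and prove a Berry–Esseen bound for the cross U-statistic at $\boldsymbol\mu=\boldsymbol0$. We borrow their conditioning idea. On the boundary of (1), however, the conditional mean is random and does not vanish, and it changes the limit.

### 1.3 A bandit distribution with random drift

Our contributions are as follows.

(i) *The limit law for every covariance matrix.* Theorem 2.1 approximates $|\mathcal M_{T_2}|$ by $|\mathcal B(K)|$ for an explicit random drift $K$. All the assumptions listed above are replaced by one third-moment condition.

(ii) *A closed form and its range of validity.* Theorem 2.2 gives an explicit limit for every $\beta\ge0$. For bounded $\beta$, it also gives a necessary and sufficient spectral condition for this limit to hold uniformly in $d_0$.

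(iii) *Correction of the SDE limit.* Theorem 2.3 shows that (2) gives a different law for all $\kappa\in\mathbb R$ and $0<\beta<1/2$.

(iv) *Size and power.* Proposition 2.2 gives the power function of a feasible test, with a finite-sample error bound.

We treat one sample in §2 and two samples in §3, and §4 lists some numerical values. The proofs are in the Appendices. We use the following notation.

1. $\|\cdot\|$ is the Euclidean or operator norm, and $a_+=\max(a,0)$.
2. $Z$ is a standard normal variable with distribution function $\Phi$, and $B$ is a standard Brownian motion.
3. $A\ge2$ is an arbitrary fixed number. Unless stated otherwise, constants $C$ depend only on $A$, the moment constant $L$ below, and the level $\alpha$ when there is one.

## 2 One-sample case

### 2.1 Test statistic for (1)

We use the statistic of [7] unchanged. Split the sample into two blocks of sizes $T_1+T_2=T$, and let $\bar{\boldsymbol x}$ be the mean of the first block. For $1\le t\le T_2$ put
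$$X_t=\bar{\boldsymbol x}'\boldsymbol x_{T_1+t}-d_0^2,\qquad \mathcal M_t=\frac{\sum_{s\le t}\theta_sX_s}{(\sum_{s\le T_2}X_s^2)^{1/2}}.\tag{3}$$
Here $\mathcal M_0=0$, and $\theta_t=1$ if $\mathcal M_{t-1}\le0$, while $\theta_t=-1$ otherwise. Also put
$$U=-\frac{\sum_tX_t}{(\sum_tX_t^2)^{1/2}},\qquad\gamma=\frac{\sum_t|X_t|^3}{(\sum_tX_t^2)^{3/2}}\le1.$$
If all $X_t$ vanish, set $\mathcal M_t=U=0$ and $\gamma=1$.

### 2.2 Rationale of the limit law

For $x>0$ define
$$\psi_x(s)=e^{-2x(x-s)_+},\qquad\Psi_x(k)=\mathbb E\psi_x(k+Z)=\Phi(k-x)+e^{2kx}\Phi(-k-x).$$
By the density in [6, (3.5)], $\Psi_x(k)=\mathbb P(|\mathcal B(k)|>x)$. The following proposition describes the effect of the feedback without any distributional assumption.

**Proposition 2.1.** *Let $X_1,\dots,X_{T_2}$ be a uniformly random ordering of fixed real numbers. Then*
$$\sup_{1/A\le x\le A}\big|\mathbb P(|\mathcal M_{T_2}|>x)-\psi_x(U)\big|\le C\gamma.$$

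Thus, for any exchangeable scores with small $\gamma$, the law of $|\mathcal M_{T_2}|$ is governed by that of the linear statistic $U$. Given the first block, the scores in (3) are independent, and $U$ is approximately normal. Its centre depends on $\bar{\boldsymbol x}$, and this centre is the random drift.

**Remark 2.1.** The Brownian bridge limit for randomly ordered sums is classical [3, Theorem 24.1]. Bounds of Lyapunov order are known for smooth functionals of such sums [1] and for maxima of independent sums [13]. Random reorderings of TAB statistics are used in [17]. Our proof, in §A.2, adapts the optional-stopping and overshoot arguments of sequential analysis [12, 16] to a finite population.

### 2.3 Asymptotic distribution of the statistic (3)

**Assumption 1.** The $\boldsymbol x_t$ are independent, with common mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma\ne\boldsymbol0$, and
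$$\mathbb E|\boldsymbol u'(\boldsymbol x_t-\boldsymbol\mu)|^p\le L^p(\boldsymbol u'\boldsymbol\Sigma\boldsymbol u)^{p/2}\quad\text{for all }\boldsymbol u\in\mathbb R^n\text{ and all }t.$$
We take $p=3$ unless stated otherwise.

The model of [7] satisfies this with $p=4$ and $L^4=3+\kappa_4$, where $\kappa_4$ is their bound on the excess kurtosis. Let $\tau=\|\boldsymbol\mu\|^2-d_0^2$, and set
$$\varepsilon_T=\begin{cases}T_1^{-1/2}+T_2^{-1/2},&\text{if the observations are identically distributed},\\ T_1^{-1/2}+T_2^{-1/8},&\text{otherwise}.\end{cases}$$

**Theorem 2.1.** *Let $\boldsymbol\xi\sim\mathcal N(\boldsymbol0,\boldsymbol\Sigma/T_1)$ and*
$$K=-\frac{\sqrt{T_2}\,(\tau+\boldsymbol\mu'\boldsymbol\xi)}{\{(\boldsymbol\mu+\boldsymbol\xi)'\boldsymbol\Sigma(\boldsymbol\mu+\boldsymbol\xi)\}^{1/2}}.$$
*Under Assumption 1, for all $n,\boldsymbol\mu,\boldsymbol\Sigma,d_0,T_1,T_2$,*
$$\sup_{1/A\le x\le A}\big|\mathbb P(|\mathcal M_{T_2}|>x)-\mathbb E\Psi_x(K)\big|\le C\varepsilon_T.$$

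The limit simplifies when the denominator of $K$ concentrates. Define
$$\sigma^2=\boldsymbol\mu'\boldsymbol\Sigma\boldsymbol\mu+\frac{\operatorname{Tr}\boldsymbol\Sigma^2}{T_1},\qquad\kappa=-\frac{\sqrt{T_2}\,\tau}{\sigma},\qquad\beta=\frac{T_2\,\boldsymbol\mu'\boldsymbol\Sigma\boldsymbol\mu}{T_1\sigma^2},\qquad\rho=\frac{\|\boldsymbol\Sigma\|^2}{T_1\sigma^2}.$$
Let $\overline F_{\kappa,\beta}(x)=\mathbb E\Psi_x(\kappa+\sqrt\beta Z)=\mathbb E\psi_x(\kappa+\sqrt{1+\beta}\,Z)$. Completing the square gives
$$\overline F_{\kappa,\beta}(x)=\Phi\Big(\frac{\kappa-x}{\sqrt{1+\beta}}\Big)+e^{2\kappa x+2\beta x^2}\,\Phi\Big(-\frac{\kappa+(1+2\beta)x}{\sqrt{1+\beta}}\Big).\tag{4}$$

**Theorem 2.2.** *Suppose Assumption 1 holds.*

*(a) For all values of the parameters,*
$$\sup_{1/A\le x\le A}\big|\mathbb P(|\mathcal M_{T_2}|>x)-\overline F_{\kappa,\beta}(x)\big|\le C(\varepsilon_T+\sqrt\rho).$$

*(b) Let $T_1,T_2\to\infty$, with $L$ fixed and $\beta$ bounded. Then*
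$$\sup_{d_0>0}\big|\mathbb P(|\mathcal M_{T_2}|>x)-\overline F_{\kappa,\beta}(x)\big|\to0\quad\text{for every }x>0$$
*if and only if $\rho\to0$.*

**Remark 2.2.**

1. Under the assumptions of [7], $\rho=O\{(n+T\|\boldsymbol\mu\|^2)^{-1}\}\to0$. For i.i.d. data the error in (a) is then $O(T^{-1/2})$ whenever $n/T$ or $\|\boldsymbol\mu\|$ stays away from zero.

2. For a proportional split, the order $T^{-1/2}$ in Theorem 2.1 cannot be improved. Take $n=1$, fair signs as observations, and $T_1$ odd, and let $d_0\downarrow0$. Then $K\to0$, and $\sqrt{T_2}|\mathcal M_{T_2}|$ converges in law to the modulus of a simple random walk at time $T_2$. The limiting law of $|\mathcal M_{T_2}|$ has atoms of order $T_2^{-1/2}$ in $(1/2,2)$, while $\Psi_x(0)$ is continuous in $x$.

The parameters $\kappa_{T_2},\beta_{T_2}$ of [7] are our $\kappa,\beta$ with $\sigma^2$ replaced by $\tau^2+\sigma^2$. For bounded $\kappa$, the two versions agree up to factors $1+O(1/T_2)$.

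**Theorem 2.3.** *Fix $\kappa_0\in\mathbb R$ and $0<\beta_0<1/2$. Let $Y$ be any weak solution of (2) with these parameters, and let $\mathcal R$ have tail function $\overline F_{\kappa_0,\beta_0}$.*

*(a) Put $m(\lambda)=\exp\{\lambda\kappa_0+\lambda^2(1+\beta_0)/2\}$. Then*
$$\lim_{\lambda\to\infty}\frac{\mathbb Ee^{\lambda|Y_1|}}{m(\lambda)}=\frac4{1+\sqrt{1+4\beta_0}}<\frac{2(1+\beta_0)}{1+2\beta_0}=\lim_{\lambda\to\infty}\frac{\mathbb Ee^{\lambda\mathcal R}}{m(\lambda)}.$$

*(b) There are i.i.d. Gaussian models satisfying all assumptions of [7, Theorem 2.1], with $(\kappa_{T_2},\beta_{T_2})=(\kappa_0,\beta_0)$, and there is an $x>0$, such that*
$$\lim_{T\to\infty}\mathbb P(|\mathcal M_{T_2}|>x)\ne\mathbb P(|Y_1|>x).$$

**Remark 2.3.** The proof in [7] has a gap in its cumulant expansion. The statistic is differentiated with respect to the first block while the signs $\theta_t$ are held fixed, although these signs are discontinuous functions of that block.

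### 2.4 Size and power

For $\alpha\in(0,1)$, let $z_\alpha(\beta)$ be the unique positive root of $\overline F_{0,\beta}(z)=\alpha$. To estimate $\beta$ we modify the split estimator of [7]. Let $\bar{\boldsymbol x}_{(1)},\bar{\boldsymbol x}_{(2)}$ be the means of the two halves of the first block. Let $\widehat{\boldsymbol\Sigma}$ be the empirical covariance of the second block, and $\hat\sigma^2$ the empirical variance of the $X_t$. Define $\hat\beta$ as the point of $[0,T_2/T_1]$ nearest to
$$\frac{T_2\,\bar{\boldsymbol x}_{(1)}'\widehat{\boldsymbol\Sigma}\bar{\boldsymbol x}_{(2)}}{T_1\hat\sigma^2},$$
with $\hat\beta=0$ if $\hat\sigma=0$. We reject $H_0$ when $|\mathcal M_{T_2}|>z_\alpha(\hat\beta)$.

**Proposition 2.2.** *Let the observations be i.i.d. and satisfy Assumption 1 with $p=4$. If $T_1\ge2$ and $T_2\le AT_1$, then*
$$\big|\mathbb P(|\mathcal M_{T_2}|>z_\alpha(\hat\beta))-\overline F_{\kappa,\beta}(z_\alpha(\beta))\big|\le C(\varepsilon_T+\sqrt\rho).$$

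**Size of the test.** The function $\overline F_{\kappa,\beta}(x)$ is strictly increasing in $\kappa$, and $\kappa<0$ under $H_0$. The rejection probability under $H_0$ is therefore at most $\alpha+C(\varepsilon_T+\sqrt\rho)$. On the boundary it equals $\alpha$ up to the same error.

**Power of the test.** Suppose $\varepsilon_T+\rho\to0$. The power tends to $1$ if $\kappa\to\infty$ and to $\alpha$ if $\kappa\to0$, and (4) gives its value in between. The limiting power is that of the randomized test $\psi_{z_\alpha(\beta)}$ applied to one $\mathcal N(\kappa,1+\beta)$ observation. By the Neyman–Pearson lemma, for $\kappa>0$ it is strictly below the power $\Phi(\kappa/\sqrt{1+\beta}-\Phi^{-1}(1-\alpha))$ of the one-sided normal test.

When $\rho$ does not vanish, Theorem 2.1 still gives the law of the statistic, but we do not provide a feasible calibration.

## 3 Two-sample case

Let $\boldsymbol x_1,\dots,\boldsymbol x_{m_1+N}$ and $\boldsymbol z_1,\dots,\boldsymbol z_{m_2+N}$ be independent samples, with means $\boldsymbol\mu_1,\boldsymbol\mu_2$ and covariances $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$. Following [7], put
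$$\Delta_0=\frac1{m_1}\sum_{j\le m_1}\boldsymbol x_j-\frac1{m_2}\sum_{j\le m_2}\boldsymbol z_j,\qquad X_t=\Delta_0'(\boldsymbol x_{m_1+t}-\boldsymbol z_{m_2+t})-d_0^2,$$
and form $\mathcal M_N$ from $X_1,\dots,X_N$ as in (3). The first block now consists of the observations entering $\Delta_0$. Write
$$\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_2,\quad\boldsymbol\Sigma=\boldsymbol\Sigma_1+\boldsymbol\Sigma_2,\quad\boldsymbol\Omega=\frac{\boldsymbol\Sigma_1}{m_1}+\frac{\boldsymbol\Sigma_2}{m_2},\quad m=\min(m_1,m_2),$$
$$\sigma^2=\boldsymbol\mu'\boldsymbol\Sigma\boldsymbol\mu+\operatorname{Tr}(\boldsymbol\Sigma\boldsymbol\Omega),\qquad\beta=\frac{N\boldsymbol\mu'\boldsymbol\Omega\boldsymbol\mu}{\sigma^2},\qquad\rho=\frac{\|\boldsymbol\Sigma^{1/2}\boldsymbol\Omega\boldsymbol\Sigma^{1/2}\|}{\sigma^2}.$$

Let $\Delta_{(1)},\Delta_{(2)}$ be the versions of $\Delta_0$ obtained by halving the first block of each sample. Let $\widehat{\boldsymbol\Omega}$ be the plug-in estimator of $\boldsymbol\Omega$ from the second block. Define $\hat\beta$ as the point of $[0,N/m]$ nearest to $N\Delta_{(1)}'\widehat{\boldsymbol\Omega}\Delta_{(2)}/\hat\sigma^2$.

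**Assumption 2.** Each sample satisfies Assumption 1, except that one of $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ may vanish.

**Theorem 3.1.** *Under Assumption 2, Theorems 2.1 and 2.2 and Proposition 2.2 hold with these definitions, with $(T_1,T_2)=(m,N)$ and $\boldsymbol\xi\sim\mathcal N(\boldsymbol0,\boldsymbol\Omega)$. Identical distribution is understood within each sample.*

Taking $\boldsymbol z_j\equiv\boldsymbol0$ and $m_1=m_2$ recovers the one-sample case, so Appendices B and C prove both cases together.

## 4 Numerical illustration

The following critical values are computed directly from (4).

| $\beta$ | 0 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $z_{0.05}(\beta)$ | 1.96 | 2.12 | 2.27 | 2.55 |

The last two columns lie outside the range treated in [7]. At $\beta_0=1/4$, the two constants in Theorem 2.3 are about $1.657$ and $1.667$. That theorem shows that the two laws are different. It does not say that their usual quantiles are far apart.

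## Appendix A: Auxiliary results

### A.1 Elementary facts

Let $x\in[1/A,A]$, and let $E$ be a standard exponential variable independent of $Z$. Then $\psi_x$ and $\Psi_x$ are the distribution functions of $x-E/(2x)$ and $x-E/(2x)+Z$. Direct differentiation gives
$$|s\psi_x'(s)|+s^2|\psi_x''(s)|+|\partial_x\psi_x(s)|\le C\qquad(s\ne x),\tag{5}$$
and $s\mapsto s\psi_x'(s)$ has total variation at most $C$. Moreover, $\Psi_x(k)-1\{k>0\}$ and each derivative of $\Psi_x$ decay exponentially in $|k|$, uniformly in $x$. Hence
$$|\psi_x(s/\sqrt r)-\psi_x(s)|+|\Psi_x(s/\sqrt r)-\Psi_x(s)|\le C|r-1|\qquad(s\in\mathbb R,\ r>0).\tag{6}$$

For all $y>0$, the classical formula for the maximum of Brownian motion with drift gives
$$\Psi_y(k)=\mathbb P\Big(\max_{s\le1}(B_s+ks)>y\Big)\ge\Phi(k-y),\qquad\Psi_y(k)\le e^{2ky}\ \text{ if }k\le0.\tag{7}$$

**Lemma A.1.** *For real $e_1,\dots,e_N$, put $G_0=0$, $G_t=|G_{t-1}+e_t|$, $S_t=\sum_{j>t}e_j$ and $H_t=G_t+S_t$. Then $H_t$ is nondecreasing, from $S_0$ to $G_N$. If $H_t>H_{t-1}$, then $H_t=H_{t-1}+2G_t$ and $G_t\le|e_t|$. Consequently,*
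$$0\le G_N-\max_{0\le t\le N}S_t\le\max_t|e_t|.$$

*Proof.* The increment of $H$ is $|G_{t-1}+e_t|-(G_{t-1}+e_t)$. It vanishes unless $G_{t-1}+e_t<0$, and then it equals $2G_t\le2|e_t|$. Thus $G_N\ge H_t\ge S_t$. If $H$ is constant, then $G_N=S_0$. Otherwise $G_N=S_t+G_t$ at the last increase. ∎

By the definition of $\theta_t$, we have $G_t=|\sum_{s\le t}\theta_sX_s|$ when $e_t=-X_t$.

### A.2 Proof of Proposition 2.1

Let $a_i$ be the given numbers, normalized and with their signs changed, so that $\sum a_i^2=1$, $\sum a_i=U$ and $\sum|a_i|^3=\gamma$. Put $\delta=\gamma^{1/3}\ge\max|a_i|$. By enlarging $C$, we may assume $\delta\le\min(x/4,1/16)$. If $U>x$, both terms in the proposition equal $1$ by Lemma A.1. So assume $U\le x$.

Attach independent standard exponential clocks $E_i$ to the $a_i$, and feed $a_i$ into the recursion at time $E_i$. The set $I(t)=\{i:E_i>t\}$ is a Markov chain with generator
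$$\mathcal Lf(I)=\sum_{i\in I}\{f(I\setminus\{i\})-f(I)\}.$$
Write $S(t)=\sum_{I(t)}a_i$ and $Q(t)=\sum_{I(t)}a_i^2$, and define $G(t),H(t)$ correspondingly. Let $\nu=\inf\{t:H(t)>x\}$, and let $J$ be the modulus of the number used at time $\nu$.

By Lemma A.1, $\{|\mathcal M_{T_2}|>x\}=\{\nu<\infty\}$. On this event $S(\nu)=H(\nu)-G(\nu)=H(\nu-)+G(\nu)$. Therefore
$$S(t)\le x\ \ (t<\nu),\qquad|S(\nu)-x|\le J,\qquad S(\nu-)\ge x-2J\ge x/2.\tag{8}$$

**Step 1: late crossings are rare.** Let $\varsigma_q=\inf\{t:S(t)\ge x/2,\ Q(t)\le q\}$ and $p_q=\mathbb P(\varsigma_q<\infty)$. We claim that
$$p_q\le Cq^7\qquad(\delta\le q\le1).\tag{9}$$
It suffices to take $q\le1/16$. The variables $V_i=e^{-E_i}$ are independent and uniform on $(0,1)$. The indices with $|a_i|\le2\gamma$ carry at least half of $\sum a_i^2$. Hence
$$Q'=\sum_{|a_i|\le2\gamma}a_i^2\,1\{V_i<4q\}$$
has mean at least $2q$. Since $\gamma\le q$, Chernoff's bound gives $\mathbb P(Q'\le q)\le e^{-q/(16\gamma^2)}\le e^{-1/(16q)}$.

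Put $b_i=\min(a_i,\sqrt q)$, so that $\sum b_i\le x$ and $\sum b_i^2\le1$. On $\{Q'>q\}$, the inequality $Q(t)\le q$ forces $e^{-t}<4q$ and $S(t)=\sum b_i1\{V_i<e^{-t}\}$. If also $S(t)\ge x/2$, then the martingale
$$M(v)=\sum_ib_i\frac{1\{V_i\le v\}-v}{1-v},\qquad0\le v\le4q,$$
has supremum at least $x/4$. Since $e^y-1-y\le y^2$ for $y\le1$,
$$\mathbb E\exp\{(1-4q)M(4q)/\sqrt q\}\le\exp\Big\{4q\sum b_i^2/q\Big\}\le e^4.$$
Doob's inequality bounds the probability of such a supremum by $\exp\{4-3x/(16\sqrt q)\}$. This proves (9).

**Step 2: the overshoot.** For $0<q\le1$, let $\mathcal E_q=\{\nu<\infty,\ q/2<Q(\nu-)\le q\}$ and $\omega_q=\mathbb E[J;\mathcal E_q]$. We claim that
$$\omega_q\le C\gamma q^{-2}p_q.\tag{10}$$
Let $\nu'=\nu\wedge\inf\{t:Q(t)\le q/2\}$. By (8), $\mathcal E_q=\{\varsigma_q<\nu'=\nu\}$.

For $h>0$, define $\chi(d)=h^2e^{-d/h}$ when $d\ge-h$, and $\chi(d)=eh|d|$ otherwise. This function is convex and $C^1$, and $0\le\chi(d)\le e\{h^2+h(-d)_+\}$. Put $d(t)=x-S(t)$, which is nonnegative for $t<\nu'$. For such $t$, convexity and $S(t)\le x$ give
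$$\mathcal L\chi\ge\chi'(d)S+\frac{e^{-d/h}}{2e}\sum_{i\in I,\,|a_i|\le h}a_i^2\ge e^{-d/h}\Big\{-hx+\frac{q/2-\gamma/h}{2e}\Big\}.$$
If $4\gamma/q\le h\le h_1:=q/(16ex)$, the right side is at least $qe^{-d/h}/(16e)$. Dynkin's formula and (8) then yield
$$\mathbb E\int_{\varsigma_q\wedge\nu'}^{\nu'}e^{-d(t)/h}dt\le\frac Cq\,(h^2p_q+h\omega_q).$$

Each clock rings at rate one, and $\nu=E_i$ requires $d(\nu-)\le2|a_i|$. Taking $h=|a_i|$, we obtain, for some constant $C_0\ge2$,
$$\mathbb P(\mathcal E_q,\ \nu=E_i)\le\frac{C_0}q\,(a_i^2p_q+|a_i|\omega_q)\qquad(4\gamma/q\le|a_i|\le h_1).$$
Put $h_0=2C_0\gamma/q$. Splitting according to the size of $J$ gives
$$\begin{aligned}\omega_q&\le h_0p_q+\frac{C_0}q\sum_{|a_i|>h_0}(|a_i|^3p_q+a_i^2\omega_q)+p_q\sum_{|a_i|>h_1}|a_i|\\&\le\Big(\frac{3C_0}q+\frac1{h_1^2}\Big)\gamma p_q+\frac{\omega_q}2.\end{aligned}$$
This proves (10).

**Step 3: an approximate martingale.** Let $u(s,q)=e^{-w}$ with $w=2x(x-s)/q$, and set $u(s,0)=0$ for $s<x$. One checks that
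$$-su_s-qu_q+\tfrac12qu_{ss}=0.\tag{11}$$
A derivative of $u$ of order $j\le3$ equals $q^{-j}e^{-w}$ times a polynomial in $w$. For $q\le1$, it is therefore bounded by $C$ on $\{s\le3x/4\}$ and by $Cq^{-3}$ on $\{s\le x+2q\}$.

Put $\zeta=\nu\wedge\varsigma_\delta$ and
$$\Xi=1\vee\sup\{Q(t)^{-3}:t<\varsigma_\delta,\ S(t)\ge x/2\}.$$
Then $\Xi\le\delta^{-3}$, and (9) gives $\mathbb E\Xi^2\le C$.

Fix $t<\zeta$ and $i\in I(t)$, and consider the points $(S-y,Q-y^2)$ with $y$ between $0$ and $a_i$. If $S<x/2$, they lie in the first region above. Otherwise $Q>\delta\ge|a_i|$, and they lie in the second region, with second coordinate at least $Q/2$. Expand $u(S-y,Q-y^2)$ to second order in $y$ and sum over $i$. By (11), the first- and second-order terms cancel, so
$$|\mathcal Lu|\le C\,\Xi\sum_{i\in I(t)}|a_i|^3.$$
Since $u(U,1)=\psi_x(U)$, Dynkin's formula and the Cauchy–Schwarz inequality give
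$$|\mathbb Eu(S(\zeta),Q(\zeta))-\psi_x(U)|\le C\sum_i|a_i|^3\,\mathbb E[\Xi E_i]\le C\gamma.$$

It remains to compare $u(S(\zeta),Q(\zeta))$ with $1\{\nu<\infty\}$.

- If $\zeta=\infty$, both vanish.
- If $\varsigma_\delta<\nu$, both lie in $[0,1]$. This case has probability at most $C\delta^7\le C\gamma$.
- Otherwise $\zeta=\nu<\infty$ and $Q(\nu-)>\delta\ge J$, so $Q(\nu)\ge Q(\nu-)/2$. By (8), $|w|\le4xJ/Q(\nu-)\le4x$, and thus $|u-1|\le CJ/Q(\nu-)$.

By (9) and (10), the last case contributes at most $C\sum_q\omega_q/q\le C\gamma\sum_qq^4\le C\gamma$, where $q$ runs over the numbers $2^{-j}>\delta$ with $j\ge0$. ∎

### A.3 Gaussian replacement without spectral conditions

Berry–Esseen bounds for balls in Hilbert space typically involve leading eigenvalues of the covariance; see [14] and its references. The function we need is scale invariant, and this allows a bound with no such dependence.

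We shall use the following consequence of diagonalization and Minkowski's inequality. If a centred vector $\zeta$ satisfies the moment inequality of Assumption 1, then for every positive semidefinite $\mathbf D$,
$$\{\mathbb E(\zeta'\mathbf D\zeta)^{p/2}\}^{2/p}\le L^2\,\mathbb E\zeta'\mathbf D\zeta.\tag{12}$$

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_m$ be independent centred vectors in a Euclidean space. Suppose each has covariance $\Lambda/m$ and satisfies the moment inequality of Assumption 1. Let $V=v_0+\sum\zeta_i$ with $v_0$ fixed, and let $G\sim\mathcal N(0,\Lambda)$.*

*(a) If $\Lambda\ne0$, then $\mathbb P(\|V\|\le h\sqrt{\operatorname{Tr}\Lambda})\le C(h+m^{-1/2})$ for all $h\ge0$.*

*(b) Suppose $|f|\le1$, $f$ is smooth away from the origin, and $\|D^jf(v)\|\le\|v\|^{-j}$ for $1\le j\le6$. Then*
$$|\mathbb Ef(V)-\mathbb Ef(v_0+G)|\le Cm^{-1/2}.$$

*Proof.* Part (b) is trivial if $\Lambda=0$. By scaling, assume $\operatorname{Tr}\Lambda=1$.

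(a) Let $g$ be an independent standard Gaussian vector. The Paley–Zygmund inequality gives $\mathbb P(g'\Lambda g\ge1/2)\ge1/12$. On $\{\|V\|\le h\}$ we have $\mathbb P(|g'V|>5h\mid V)\le1/25$. Hence
$$\big(\tfrac1{12}-\tfrac1{25}\big)\mathbb P(\|V\|\le h)\le\mathbb P(|g'V|\le5h,\ g'\Lambda g\ge1/2)\le C(h+m^{-1/2}).$$
The last step is the univariate Berry–Esseen theorem, applied given $g$.

(b) We may assume $m\ge4$. Let $\chi_r(v)$ be a fixed smooth function of $\|v\|^2/r^2$, equal to $1$ for $\|v\|\le r$ and to $0$ for $\|v\|\ge2r$. Multiplication by $\chi_r$ or $1-\chi_r$ preserves the bounds on $f$, up to a constant. By (a), replacing $f$ with $f(1-\chi_{m^{-1/2}})$ changes each expectation by at most $Cm^{-1/2}$. So we may assume that $f$ is smooth and
$$\|D^jf(v)\|\le C(m^{-1/2}+\|v\|)^{-j},\qquad0\le j\le6.\tag{13}$$

*Derivatives after smoothing.* Diagonalize $\Lambda$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\eta^2=\sum_{i>13}\lambda_i$. On the range of $\Lambda$ define
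$$\|u\|_*^2=\sum_{i\le13}u_i^2/\lambda_i+\eta^{-2}\sum_{i>13}u_i^2,$$
omitting terms with zero denominator. Then $\|u\|\le\|u\|_*$ and $\mathbb E\|G\|_*^2\le14$, and (12) gives $\mathbb E\|\zeta_i\|_*^3\le Cm^{-3/2}$.

Let $f_s(v)=\mathbb Ef(v+\sqrt sG)$. We claim that for $s>0$, $j\le6$ and $u^1,\dots,u^j$ in the range of $\Lambda$,
$$|D^jf_s(v)[u^1,\dots,u^j]|\le C(\sqrt s+\|v\|)^{-j}\prod_i\|u^i\|_*.\tag{14}$$
The proof uses only the scale-invariant bounds $\|D^jf(v)\|\le C\|v\|^{-j}$, so we may take $s=1$.

Fix $v$ and put $r=(1+\|v\|)/4$. The part $f(1-\chi_r)$ has $j$th derivative at most $Cr^{-j}$, as required. For the part $f\chi_r$, split each $u^i$ into its first 13 coordinates and a remainder, which has norm at most $\eta\|u^i\|_*$. Remove the derivatives in the first 13 coordinates by Gaussian integration by parts. If $v+G$ lies in the support of $\chi_r$, then $1+\|v\|\le2+2\|G\|$. Hence a term with $l$ remainder directions is at most
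$$C(1+\|v\|)^{-j}\prod_i\|u^i\|_*\cdot\mathbb E\Big[\Big(\frac\eta{\|v+G\|}\Big)^l(1+\|G\|_*)^{2j}\Big].$$
If $\eta=0$, only $l=0$ occurs. Otherwise, by the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E(\eta/\|v+G\|)^{12}\le C$.

Put $\vartheta_i=\min(1,13\lambda_i/\eta^2)$. Either the first 13 of these equal one, or the remaining ones sum to 13. In both cases $\sum\vartheta_i\ge13$. Since $1+t\lambda_i/\eta^2\ge(1+t/13)^{\vartheta_i}$,
$$\mathbb Ee^{-t\|v+G\|^2/(2\eta^2)}\le\prod_i(1+t\lambda_i/\eta^2)^{-1/2}\le(1+t/13)^{-13/2}.$$
Integration against $t^5dt$ gives the required moment bound, and (14) follows.

*Replacement.* Let $P_if(v)=\mathbb Ef(v+\zeta_i)$ and $\Gamma f=f_{1/m}$. These operators commute. Telescoping twice, as in Bergström's expansion [2], gives
$$P_1\cdots P_m-\Gamma^m=\sum_i(P_i-\Gamma)\Gamma^{m-1}+\sum_{j<i}(P_i-\Gamma)(P_j-\Gamma)P_1\cdots P_{j-1}\Gamma^{m-j-1}.$$
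The first two moments match, so each factor $P_i-\Gamma$ is a difference of third-order Taylor remainders in integral form. By (14), the first sum contributes at most $Cm^{-1/2}$.

In the second sum put $k=m-j$, so that there are $k$ choices of $i$. Use (14) when $k\ge2$ and (13) when $k=1$. Each term is at most
$$Cm^{-3}\sup_w\mathbb E\big(\sqrt{k/m}+\|w+\zeta_1+\dots+\zeta_{j-1}\|\big)^{-6}\le Cm^{-3}(k/m)^{-5/2}.$$
The last inequality is trivial for $k>m/2$. For $k\le m/2$ we have $j-1\ge m/4$, and it follows by integrating the bound in (a). The second sum is thus at most $Cm^{-1/2}\sum_kk^{-3/2}$. ∎

### A.4 Exponential moments of the SDE: proof of Theorem 2.3(a)

Write $\kappa,\beta$ for $\kappa_0,\beta_0$. In this subsection, constants may depend on them.

Put $a_s=1-2\beta\operatorname{sign}(Y_s)V_s$, so that $|a_s-1|\le2\beta s$. Since $a_s\ge1-2\beta>0$, the occupation formula shows that $Y$ spends no time at $0$. Let $D=\int_0^11\{Y_s<0\}ds$ and $M_s=\int_0^s\sqrt{a_r}\,dB_r$. Then
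$$Y_1=\kappa(1-2D)+M_1,\qquad\langle M\rangle_1=1+\beta V_1^2=1+\beta(1-2D)^2.$$
Let $\widetilde{\mathbb P}$ have density $\exp(\lambda M_1-\lambda^2\langle M\rangle_1/2)$. This gives
$$\frac{\mathbb Ee^{\lambda Y_1}}{m(\lambda)}=\widetilde{\mathbb E}\exp\{-2\lambda\kappa D-2\beta\lambda^2D(1-D)\}.\tag{15}$$

Put $r(s)=\lambda^2\langle M\rangle_s\ge\lambda^2(1-2\beta)s$ and $b=|\kappa|/(1-2\beta)$. By the Girsanov and Dambis–Dubins–Schwarz theorems, there is a $\widetilde{\mathbb P}$-Brownian motion $W$, possibly on an enlarged space, such that
$$|\lambda Y_s-W_{r(s)}-r(s)|\le b\,r(s)/\lambda.$$
Let $g=\sup\{r:W_r+r/2\le0\}$, which has an exponential tail, and let $J_c=\int_0^\infty1\{W_r+cr<0\}dr$. For $\lambda\ge2b$, the inequality $Y_s<0$ implies $r(s)\le g$. On $\{g\le\lambda\}$, all times with $r(s)\le g$ satisfy $a_s=1+O(1/\lambda)$. For large $\lambda$, a change of variables on this event gives
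$$(1-C/\lambda)J_{1+b/\lambda}\le\lambda^2D\le(1+C/\lambda)J_{1-b/\lambda}.$$
The map $c\mapsto J_c$ is almost surely continuous at $1$. Hence $\lambda^2D$ converges in law to $J_1$ under $\widetilde{\mathbb P}$.

For large $\lambda$, the integrand in (15) is at most $1$ on $\{D\le1/2\}$. It is always at most $e^{2\lambda|\kappa|}$, and
$$\widetilde{\mathbb P}(D>1/2)\le\widetilde{\mathbb P}\big(g>\lambda^2(1-2\beta)/2\big)\le Ce^{-\lambda^2/C}.$$
So (15) converges to $\mathbb Ee^{-2\beta J_1}$.

By the Feynman–Kac formula, this limit is $h(0)$, where $h$ is the bounded $C^1$ solution of $h''/2+h'=2\beta1\{y<0\}h$ with $h(\infty)=1$. Explicitly,
$$h(y)=h(0)e^{(\sqrt{1+4\beta}-1)y}\ \ (y<0),\qquad h(y)=1-(1-h(0))e^{-2y}\ \ (y>0).$$
Matching derivatives at zero gives $h(0)=2/(1+\sqrt{1+4\beta})$. The pair $(-Y,-V)$ also solves (2), driven by $-B$, and $e^{\lambda|y|}=e^{\lambda y}+e^{-\lambda y}-e^{-\lambda|y|}$. The first limit follows.

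For the second limit, note that
$$2\kappa x+2\beta x^2-\frac{\{\kappa+(1+2\beta)x\}^2}{2(1+\beta)}=-\frac{(x-\kappa)^2}{2(1+\beta)}.$$
Mills' ratio and (4) therefore give
$$\frac{\overline F_{\kappa,\beta}(x)}{\mathbb P(\kappa+\sqrt{1+\beta}Z>x)}\to1+\frac1{1+2\beta}\qquad(x\to\infty).$$
Integrate both tails against $\lambda e^{\lambda x}dx$. For any fixed $x_0$, the range $x\le x_0$ contributes $o(m(\lambda))$, which proves the second limit.

Finally, the strict inequality is equivalent to $(1+3\beta)^2<(1+\beta)^2(1+4\beta)$. The right side exceeds the left by $4\beta^3$. ∎

## Appendix B: Proof of Theorem 2.1

We use the notation of §3. Fix $x\in[1/A,A]$. By enlarging $C$, we may assume that $N$ is large.

### B.1 Conditioning on the first block

Condition on the first block, and suppose $v=\|\boldsymbol\Sigma^{1/2}\Delta_0\|>0$. Put
$$k=\frac{\sqrt N(d_0^2-\boldsymbol\mu'\Delta_0)}v,\qquad c=(1+k^2/N)^{-1/2},\qquad e_t=-\frac{cX_t}{v\sqrt N}=c\Big(\frac kN+\frac{\eta_t}{\sqrt N}\Big).$$
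The $\eta_t$ are independent, with mean $0$, variance $1$ and $\mathbb E|\eta_t|^3\le C$. Hence $\mathbb Ee_t^2=1/N$ and $\mathbb E|e_t|^3\le CN^{-3/2}$. Until §B.4, all probabilities are conditional. We shall prove that
$$|\mathbb P(|\mathcal M_N|>x)-\Psi_x(k)|\le\begin{cases}CN^{-1/2},&\text{for identically distributed data},\\CN^{-1/8},&\text{in general}.\end{cases}\tag{16}$$

Let $W=\sum e_t$ and $Q=\sum e_t^2$. Then $U=W/\sqrt Q$ and $|\mathcal M_N|=G_N/\sqrt Q$, with $G_N$ as in Lemma A.1. Put $d_t=(e_t^2\wedge1)-\mathbb E(e_t^2\wedge1)$ and $D=\sum d_t$. Both $e_t^2-(e_t^2\wedge1)$ and $(e_t^2\wedge1)^2$ are at most $|e_t|^3$. Therefore, for $0<h\le1$,
$$\mathbb E|Q-1-D|+\mathbb ED^2\le CN^{-1/2},\qquad\mathbb P(|Q-1|>h)\le CN^{-1/2}h^{-2}.\tag{17}$$

### B.2 Identically distributed observations

The scores are exchangeable, and $\mathbb E\gamma\le\mathbb P(Q<1/2)+C\sum\mathbb E|e_t|^3\le CN^{-1/2}$. By Proposition 2.1, it suffices to show that $|\mathbb E\psi_x(U)-\Psi_x(k)|\le CN^{-1/2}$.

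**Situation 1: $|k|\le N^{1/4}$.** Here $0\le1-c\le N^{-1/2}$. By the Berry–Esseen theorem, every sum $W'$ of at least $N/3$ of the $e_t$ satisfies
$$\sup_w\mathbb P(|W'-w|\le h)\le C(h+N^{-1/2}).\tag{18}$$

Let $F(w,d)=\psi_x\big(w/\sqrt{(1+d)\vee\frac12}\big)$. By (5), $F$ is uniformly Lipschitz in $d$. So (17) gives
$$|\mathbb E\psi_x(U)-\mathbb EF(W,D)|\le CN^{-1/2}.$$
Put $g(w)=-w\psi_x'(w)/2$, using a one-sided derivative at $x$. The only corner of $\psi_x$ is at $x$, so (5) implies
$$|F(w,d)-\psi_x(w)-d\,g(w)|\le Cd^2+C|d|\,1\{|w-x|\le x|d|\}.\tag{19}$$

Split $D=D_1+D_2$ according to the two halves of the index set. The last term in (19) increases with $|d|$, and $|D|\le2\max_i|D_i|$. Condition on half $i$ and apply (18) to the other half. At $(w,d)=(W,D)$, the last term of (19) then has expectation at most
$$C\sum_{i=1}^2\mathbb E\big[|D_i|(|D_i|+N^{-1/2})\big]\le CN^{-1/2}.$$

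For the linear term, $d_t$ is centred and independent of $W-e_t$, and $g$ has bounded variation. Using (18) again,
$$|\mathbb E[Dg(W)]|\le\sum_t\mathbb E\big[|d_t|\,|g(W)-g(W-e_t)|\big]\le C\sum_t\mathbb E\big[|d_t|(|e_t|+N^{-1/2})\big]\le CN^{-1/2}.$$

Thus $\mathbb E\psi_x(U)=\mathbb E\psi_x(W)+O(N^{-1/2})$. As $\psi_x$ is a distribution function, the Berry–Esseen theorem lets us replace $W$ by $c(k+Z)$ at the same cost. Finally, (6) removes the factor $c$.

**Situation 2: $|k|>N^{1/4}$.** The sum $W$ has mean $ck$ and variance at most $1$, and $|ck|\ge N^{1/4}/\sqrt2$. By Chebyshev's inequality and (17), outside an event of probability $CN^{-1/2}$, $U$ has the sign of $k$ and $|U|\ge N^{1/4}/4$. Both $\mathbb E\psi_x(U)$ and $\Psi_x(k)$ are therefore within $CN^{-1/2}$ of $1\{k>0\}$.

### B.3 Observations with different distributions

We use Sakhanenko's theorem [15] in the following form. Independent centred variables $\xi_t$ with finite third moments can be constructed together with independent centred normal variables $Z_t$ of the same variances, so that
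$$\mathbb E\max_j\Big|\sum_{t\le j}(\xi_t-Z_t)\Big|^3\le C\sum_t\mathbb E|\xi_t|^3,$$
where $C$ is absolute.

Apply this to $\eta_N/\sqrt N,\dots,\eta_1/\sqrt N$, and realize the $Z_t$ as increments of $B$ over steps of length $1/N$. Let $h=N^{-1/8}$. By Markov's inequality and (17), outside an event of probability $Ch$, the following are all at most $h$: the coupling error, the oscillation of $B$ on each step, $\max|e_t|$ and $|Q-1|$.

Since $c|k|/N\le h$, Lemma A.1 then gives $|G_N-c\max_{s\le1}(B_s+ks)|\le Ch$. By (7),
$$\Psi_{(x+Ch)/c}(k)-Ch\le\mathbb P(|\mathcal M_N|>x)\le\Psi_{(x-Ch)/c}(k)+Ch.$$
In Situation 1, both thresholds equal $x+O(h)$, and (5) proves (16). In Situation 2, the inequalities in (7) show that both outer terms, as well as $\Psi_x(k)$, are within $Ch$ of $1\{k>0\}$. This proves (16) in general.

### B.4 Removing the conditioning

For $(\ell,y)\in\mathbb R\times\mathbb R^n$, define $f(\ell,y)=\Psi_x(\ell/\|y\|)$ if $y\ne0$, and $f(\ell,0)=1\{\ell>0\}$. By the exponential decay noted in §A.1, the function $\Psi_x(\ell/\sqrt q)$ extends smoothly to $q=0$ when $\ell\ne0$. Its derivatives of order at most six are therefore bounded on the compact set $\{\ell^2+q=1,\ q\ge0\}$.

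The chain rule with $q=\|y\|^2$ now bounds the derivatives of $f$ on the unit sphere, independently of $n$. Since $f$ is homogeneous of degree zero, $f/C$ satisfies the hypotheses of Lemma A.2(b).

Let $V=\big(\sqrt N(d_0^2-\boldsymbol\mu'\Delta_0),\ \boldsymbol\Sigma^{1/2}\Delta_0\big)$, so that $f(V)=\Psi_x(k)$ when $v>0$. This vector is affine in $\Delta_0$, and linear maps preserve the moment inequality. Lemma A.2(a), applied to $\boldsymbol\Sigma^{1/2}\Delta_0$ and a sample with nonzero covariance, gives $\mathbb P(v=0)\le Cm^{-1/2}$.

Apply Lemma A.2(b) to each sample in turn, conditionally on the other. This replaces $\Delta_0$ by $\boldsymbol\mu+\boldsymbol\xi$ and yields
$$|\mathbb Ef(V)-\mathbb E\Psi_x(K)|\le Cm^{-1/2}.$$
Averaging (16) completes the proof. ∎

## Appendix C: Remaining proofs

### C.1 Proof of Theorem 2.2

Write $K=(\kappa+W)/\sqrt R$, where
$$W=-\sqrt N\boldsymbol\mu'\boldsymbol\xi/\sigma\sim\mathcal N(0,\beta),\qquad R=(\boldsymbol\mu+\boldsymbol\xi)'\boldsymbol\Sigma(\boldsymbol\mu+\boldsymbol\xi)/\sigma^2.$$
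Then $\mathbb ER=1$ and
$$2\rho^2\le\operatorname{Var}R=\frac{4\boldsymbol\mu'\boldsymbol\Sigma\boldsymbol\Omega\boldsymbol\Sigma\boldsymbol\mu+2\operatorname{Tr}\{(\boldsymbol\Sigma\boldsymbol\Omega)^2\}}{\sigma^4}\le4\rho.\tag{20}$$
By (6), $|\mathbb E\Psi_x(K)-\overline F_{\kappa,\beta}(x)|\le C\,\mathbb E|R-1|\le C\sqrt\rho$. This proves (a) and the sufficiency in (b).

For necessity, suppose the convergence in (b) holds while $\rho\ge\rho_0>0$ along a subsequence. The pair $(W,R)$ does not depend on $d_0$. Along a further subsequence, it converges in law to some $(W_0,R_0)$.

Gaussian moment bounds give $\mathbb ER^4\le C$, so $\operatorname{Var}R_0\ge2\rho_0^2$. Projection on the leading eigenvector of $\boldsymbol\Sigma^{1/2}\boldsymbol\Omega\boldsymbol\Sigma^{1/2}$ gives $\mathbb P(R\le h^2)\le h/\sqrt{\rho_0}$. Hence $R_0>0$ almost surely.

Every value $\kappa>0$ is attained by some $d_0>0$. Theorem 2.1 therefore implies
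$$\mathbb E\Psi_x\big((\kappa+W_0)/\sqrt{R_0}\big)=\mathbb E\Psi_x(\kappa+W_0)\qquad(\kappa,x>0).$$
Put $x=\kappa t$ and let $\kappa\to\infty$. By the representation in (7), $\mathbb P(R_0^{-1/2}>t)=1\{t<1\}$ for all but countably many $t>0$. So $R_0=1$ almost surely, which is a contradiction. ∎

### C.2 Proof of Theorem 2.3(b)

Take $n=T_1=T_2$ and $\boldsymbol x_t\sim\mathcal N(\boldsymbol\mu,\mathbf I_n)$, so that $\sigma^2=1+\|\boldsymbol\mu\|^2$. For large $n$, choose $\boldsymbol\mu$ and $d_0>0$ such that
$$\frac{\|\boldsymbol\mu\|^2}{1+\|\boldsymbol\mu\|^2}=\frac{\beta_0}{1-\kappa_0^2/n},\qquad\tau=-\frac{\kappa_0\sigma}{\sqrt{n-\kappa_0^2}}.$$
All assumptions of [7] hold, and $(\kappa_{T_2},\beta_{T_2})=(\kappa_0,\beta_0)$. Moreover, $(\kappa,\beta)\to(\kappa_0,\beta_0)$ and $\rho\le1/n$. By Theorem 2.2, $|\mathcal M_{T_2}|$ converges in law to $\mathcal R$. By part (a), the tail functions of $\mathcal R$ and $|Y_1|$ differ at some $x>0$. ∎

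### C.3 Proof of Proposition 2.2

Put $\epsilon=m^{-1/2}+N^{-1/2}+\sqrt\rho$. We first show that $\mathbb E|\hat\beta-\beta|\le C\epsilon$.

*The denominator.* Given the first block, the fourth-moment assumption bounds the mean of $|\hat\sigma^2-\Delta_0'\boldsymbol\Sigma\Delta_0|$ by $CN^{-1/2}\Delta_0'\boldsymbol\Sigma\Delta_0$. Write $\Delta_0=\boldsymbol\mu+\sum\zeta_i$, with independent centred summands of covariance at most $\boldsymbol\Omega/m$. Then
$$\Delta_0'\boldsymbol\Sigma\Delta_0-\sigma^2=2\sum_i\boldsymbol\mu'\boldsymbol\Sigma\zeta_i+\sum_{i\ne j}\zeta_i'\boldsymbol\Sigma\zeta_j+\sum_i(\zeta_i'\boldsymbol\Sigma\zeta_i-\mathbb E\zeta_i'\boldsymbol\Sigma\zeta_i).$$
The first two terms each have variance at most $4\rho\sigma^4$, as in (20). The third has variance at most $L^4\sigma^4/m$, by (12). Hence $\mathbb E|\hat\sigma^2-\sigma^2|\le C\epsilon\sigma^2$.

*The numerator.* Let $\hat b=N\Delta_{(1)}'\widehat{\boldsymbol\Omega}\Delta_{(2)}$ and $\mathbf D=N\boldsymbol\Omega\preceq A\boldsymbol\Sigma$. The $\Delta_{(i)}$ are independent, with mean $\boldsymbol\mu$ and covariance at most $3\boldsymbol\Omega$. Conditioning on the first block gives $\mathbb E|\hat b-\Delta_{(1)}'\mathbf D\Delta_{(2)}|\le CN^{-1/2}\sigma^2$. The bilinear form has mean $\beta\sigma^2$ and variance at most
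$$6\boldsymbol\mu'\mathbf D\boldsymbol\Omega\mathbf D\boldsymbol\mu+9\operatorname{Tr}\{(\mathbf D\boldsymbol\Omega)^2\}\le9A^2\rho\sigma^4.$$
So $\mathbb E|\hat b-\beta\sigma^2|\le C\epsilon\sigma^2$.

Both $\hat\beta$ and $\beta$ lie in $[0,N/m]\subset[0,A]$. Treating $\hat\sigma^2\ge\sigma^2/2$ and $\hat\sigma^2<\sigma^2/2$ separately, we get
$$|\hat\beta-\beta|\le C\big(|\hat b-\beta\sigma^2|+|\hat\sigma^2-\sigma^2|\big)/\sigma^2.$$
This proves $\mathbb E|\hat\beta-\beta|\le C\epsilon$.

*The random critical value.* For $s<x$ we have $\partial_x\psi_x(s)<0$. So the smooth function $\overline F_{0,\beta}(x)$ has a negative $x$-derivative and falls from $1$ to $0$ on $(0,\infty)$. By the implicit function theorem, $z_\alpha(\cdot)$ is Lipschitz on $[0,A]$, with values in a compact subset of $(0,\infty)$.

The quantities $\hat\beta$, $U$ and $\gamma$ do not depend on the order of the second block. Condition on the first block and on the unordered second block. Proposition 2.1 then applies at both thresholds $z_\alpha(\hat\beta)$ and $z_\alpha(\beta)$. Together with (5), it gives
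$$\big|\mathbb P(|\mathcal M_N|>z_\alpha(\hat\beta))-\mathbb P(|\mathcal M_N|>z_\alpha(\beta))\big|\le C\big(\mathbb E\gamma+\mathbb E|\hat\beta-\beta|\big).$$
By §B.2 and §B.4, $\mathbb E\gamma\le C(N^{-1/2}+m^{-1/2})$. Theorem 2.2(a) completes the proof, and with it the proof of Theorem 3.1. ∎
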